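# Optimal superlinear convergence of a forward–backward secant method for almost every right-hand side of a variational inclusion in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $v\in(A+B)(x)$ in $\mathbb R^d$, where $A$ is maximally monotone and $B$ is monotone and Lipschitz continuous. We combine the self-adaptive splitting method of Hieu, Anh and Muu with randomly perturbed secant steps. The resulting algorithm uses only resolvents of $A$ and values of $B$, needs neither the Lipschitz constant nor a linesearch, and converges whenever a solution exists. For every pair $(A,B)$ and Lebesgue almost every $v$ in the range of $A+B$, its error after $n$ evaluations is almost surely at most $n^{-(1/2-o(1))n}$. No strong monotonicity, smoothness or semismoothness is assumed. No method based on local information can guarantee a better exponent than $1/2$, and none can guarantee superlinear convergence if $B$ is only locally Hölder continuous. For strongly monotone problems with a uniformly distributed planted solution, and fixed dimension and moduli, the optimal mean number of evaluations for accuracy $\varepsilon$ is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

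**Keywords** Forward–backward method · Secant method · Superlinear convergence · Oracle complexity

**Mathematics Subject Classification** 65J15 · 47H05 · 47J25 · 65Y20 · 90C53

## 1 Introduction

Let $A:\mathbb R^d\rightrightarrows\mathbb R^d$ be maximally monotone and let $B:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz continuous. Given $v\in\mathbb R^d$, we are concerned with the variational inclusion

$$\text{Find } x^*\in\mathbb R^d \text{ such that } v\in(A+B)(x^*). \tag{VI}$$

Two models show the role of $v$. Let $f$ be convex with Lipschitz gradient, and let $g$ be proper, convex and lower semicontinuous. First, minimizing $f(x)+g(x)-\langle v,x\rangle$ is problem (VI) with $A=\partial g$ and $B=\nabla f$. Second, the optimality system of

$$\min_x\ f(x)+g(x)-\langle c,x\rangle\quad\text{subject to}\quad Tx=b$$

is problem (VI) with $A(x,y)=\partial g(x)\times\{0\}$, $B(x,y)=(\nabla f(x)+T^*y,-Tx)$ and $v=(c,-b)$.

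The forward–backward method (Lions and Mercier 1979) was adapted to monotone Lipschitz operators by Tseng (2000). Malitsky and Tam (2020) reduced the cost to one value of $B$ per step with the forward-reflected-backward iteration

$$y_{i+1}=J_{\lambda_iA}\big(y_i-\lambda_i(B(y_i)-v)-\lambda_{i-1}(B(y_i)-B(y_{i-1}))\big), \tag{FRB}$$

where $J_{\lambda A}=(I+\lambda A)^{-1}$. Hieu et al. (2021) equipped it with the rule

$$\lambda_{i+1}=\min\Big\{\lambda_i,\ \frac{\mu\|y_{i+1}-y_i\|}{\|B(y_{i+1})-B(y_i)\|}\Big\},\qquad 0<\mu<\tfrac12, \tag{1}$$

in which a quotient with zero denominator is $+\infty$. They proved convergence without knowledge of $L$, obtained a linear rate for strongly monotone $A$, and asked about the convergence ratio. For a recent adaptive variant, see Ou et al. (2026).

Behind their question lies a broader one: how fast can (VI) be solved from resolvents of $A$ and values of $B$?

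The superlinear results known to us assume additional regularity. Nonsmooth Newton methods use semismoothness (Qi and Sun 1993). Quasi-Newton methods use a strengthened form of differentiability at the solution (Ip and Kyparisis 1992; Themelis and Patrinos 2019). Explicit bounds of the form $(C/n)^{n/2}$ are known under strong monotonicity and Lipschitz-type conditions on the Jacobian (Rodomanov and Nesterov 2022; Jiang and Mokhtari 2024).

Another line of work considers typical data. By the theorem of Mignot (1976), an error bound, and hence a linear rate, holds for almost every solvable right-hand side. Polynomial multiples of $\log(1/\varepsilon)$ iterations suffice with high probability for perturbed matrix games (Anagnostides and Sandholm 2024) and for random linear programs with a planted solution (Xiong 2025). For scalar equations, bisection is optimal in the worst case (Sikorski 1982), whereas a secant–bisection hybrid is much faster on random smooth functions (Novak et al. 1995).

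In this paper the operators are arbitrary and only the right-hand side is typical. An *evaluation* consists of one resolvent of $A$ and one value of $B$, and $\hat x_n$ denotes the approximation available after $n$ evaluations. We construct a randomized algorithm which converges for every solvable $v$ (Theorem 3.1). For almost every solvable $v$ it satisfies, with probability one,

$$\limsup_{n\to\infty}\frac{\log\|\hat x_n-x^*\|}{n\log n}\le-\frac12 \tag{2}$$

(Theorem 3.2). For strongly monotone problems with a planted solution, and a sufficiently large tuning parameter, Theorem 3.3 gives a nonasymptotic version.

The constant $1/2$ is optimal in every dimension, even for gradients of strongly convex functions and even if derivatives are supplied (Theorem 4.1). Lipschitz continuity cannot be replaced by local Hölder continuity (Theorem 4.2).

The reason for (2) is a classical fact of harmonic analysis (Stein and Zygmund 1964; Dorronsoro 1985). At almost every point, the relative errors of linear approximation of a Lipschitz map are square summable over geometrically decreasing scales. Among $n$ scales, most therefore have error $O(n^{-1/2})$, and a secant step can gain nearly this factor. These errors are controlled only in the mean, so we perturb the evaluation points randomly. The same perturbation keeps the secant system well conditioned. The secant step is that of Wolfe (1959), and safeguarding fast steps by a splitting method is a known device (Themelis and Patrinos 2019).

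Section 2 collects the analytic tools. Section 3 presents the algorithm and its convergence analysis, and Sect. 4 proves the lower bounds.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We use the following standard facts (Bauschke and Combettes 2017). The maps $J_{\lambda A}$ and $I-J_{\lambda A}$ are nonexpansive. The sum $A+B$ is maximally monotone, so its graph is closed and the solution set of (VI) is convex. If $A+B$ is strongly monotone, then it is surjective.

Following Robinson (1992), we introduce the *normal map*

$$F(z)=z-J_A(z)+B(J_A(z)).$$

It is Lipschitz continuous with constant $L_1=1+L$, it does not depend on $v$, and each value costs one evaluation. We have $F(z)\in(A+B)(J_A(z))$. Conversely, if $u\in(A+B)(x)$, then $z=x+u-B(x)$ satisfies $J_A(z)=x$ and $F(z)=u$.

We say that $v$ *satisfies* (EB), with constants $\kappa\ge1$ and $\delta\in(0,\infty]$, if (VI) has a unique solution $x^*$ and, with $z^*=x^*+v-B(x^*)$,

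$$\|J_A(z)-x^*\|\le\|z-z^*\|\le\kappa\|F(z)-v\|\quad\text{whenever }\|J_A(z)-x^*\|\le\delta. \tag{EB}$$

**Lemma 2.1** *(i) Let $Z\subset\mathbb R^d$ be a null set. Almost every $v$ in the range of $A+B$ satisfies* (EB) *for some $\kappa,\delta$, with $z^*\notin Z$, $F$ differentiable at $z^*$, and $\|F'(z^*)^{-1}\|\le\kappa$.*

*(ii) If $A+B$ is $\gamma$-strongly monotone, every $v$ satisfies* (EB) *with $\delta=\infty$ and $\kappa=1+L_1/\gamma$.*

*Proof* If $F(z^*)=v$ and $x^*=J_A(z^*)$, the definition of $F$ gives

$$\|z-z^*\|\le L_1\|J_A(z)-x^*\|+\|F(z)-v\|. \tag{3}$$

Under strong monotonicity, $\gamma\|J_A(z)-x^*\|\le\|F(z)-v\|$, and (ii) follows.

For (i), enlarge $Z$ to a set $Z'$ by adding the points where $F'$ does not exist or is singular. Rademacher's theorem and the area formula (Evans and Gariepy 1992, Chap. 3) show that $F(Z')$ is null.

Let $v\notin F(Z')$ and $F(z^*)=v$. Since $F'(z^*)$ is invertible, there are $\kappa\ge2$ and $\delta_0>0$ such that $\|z-z^*\|\le\kappa\|F(z)-v\|$ for $\|z-z^*\|\le\delta_0$. In particular $\|F'(z^*)^{-1}\|\le\kappa$, and $z^*$ is isolated in $F^{-1}(v)$. This set is a continuous image of the convex solution set, so it is a singleton.

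Put $\delta=\delta_0/(2L_1)$. If $\|J_A(z)-x^*\|\le\delta$ and $\|z-z^*\|>\delta_0$, then (3) yields $\|z-z^*\|\le2\|F(z)-v\|$. Thus (EB) holds. □

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. The density of $\xi+a$ relative to that of $\xi$ has second moment $e^{\|a\|^2}$. By the Cauchy–Schwarz inequality, every measurable $\psi$ therefore satisfies

$$\mathbb E\|\psi(\xi+a)\|\le2\big(\mathbb E\|\psi(\xi)\|^2\big)^{1/2}\qquad(\|a\|\le1). \tag{4}$$

Fix scales with $\rho_0=1$ and $0<\rho_{k+1}\le\rho_k/4$, and define

$$D_k(z,u)=\frac{F(z+\rho_ku)-F(z)}{\rho_k},\qquad M_k(z)=\mathbb E\big[D_k(z,\xi)\xi^{\top}\big],$$

$$R_k(z,u)=D_k(z,u)-M_k(z)u,\qquad \beta_k(z)=\big(\mathbb E\|R_k(z,\xi)\|^2\big)^{1/2},$$

$$\sigma_k(z)=\beta_k(z)+\|M_{k+1}(z)-M_k(z)\|,\qquad b(z)=\sum_{k\ge0}\sigma_k(z)^2.$$

Here $M_k(z)\xi$ is the $L^2$-projection of $D_k(z,\xi)$ onto the linear functions of $\xi$. By dominated convergence, $M_k(z)\to F'(z)$ wherever the derivative exists.

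The next lemma is a Gaussian form of the square function estimate of Dorronsoro (1985). We prove it in order to track the dimension.

**Lemma 2.2** *For every unit cube $Q$ we have $\int_Qb(z)\,dz\le CdL_1^2$, where $C$ is an absolute constant. In particular, $b$ is finite almost everywhere.*

*Proof* Let $\pi:\mathbb R^d\to Q$ be the periodic, nonexpansive folding map generated by reflections in the faces of $Q$. Put $\tilde F=F\circ\pi$, and mark the quantities associated with $\tilde F$ by a tilde. The functions $\tilde\beta_k$ and $\|\tilde M_{k+1}-\tilde M_k\|_F$ are invariant under these reflections. Their mean squares over $Q$ and over a period cell therefore coincide.

Write $\tilde F(z)=\sum_\zeta a_\zeta e^{i\langle\zeta,z\rangle}$. Parseval's identity gives $\sum_\zeta\|a_\zeta\|^2\|\zeta\|^2\le dL_1^2$. For $\zeta\ne0$, set $t_k=\rho_k\|\zeta\|$ and $\chi_k=e^{-t_k^2/2}$. The Fourier coefficient of $\tilde M_k$ is $i\chi_ka_\zeta\zeta^\top$. Since $\chi_k$ increases within $[0,1]$,

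$$\sum_k\int_Q\|\tilde M_{k+1}-\tilde M_k\|_F^2\le dL_1^2 .$$

The Fourier coefficient of $\tilde R_k(\cdot,\xi)$ is $\rho_k^{-1}(e^{it_kG}-1-it_kG\chi_k)a_\zeta$, where $G=\langle\zeta,\xi\rangle/\|\zeta\|$ is standard normal. The expression in parentheses has $L^2$-norm at most $3\min\{t_k^2,1\}$. As $\sum_k\min\{t_k^2,t_k^{-2}\}\le32/15$, we obtain

$$\sum_k\int_Q\tilde\beta_k^2\le20\,dL_1^2 .$$

It remains to compare $F$ with $\tilde F$. For $z\in Q$, put

$$\Delta_k(z)^2=\rho_k^{-2}\,\mathbb E\|(F-\tilde F)(z+\rho_k\xi)\|^2.$$

The projection property gives $|\beta_k-\tilde\beta_k|\le\Delta_k$ and $\|M_k-\tilde M_k\|_F\le\Delta_k$. Moreover, $\|(F-\tilde F)(y)\|\le2L_1\operatorname{dist}(y,Q)$.

In coordinates parallel to the edges of $Q$, we have $\int_Q\operatorname{dist}(z+h,Q)^2dz\le\sum_i|h_i|^3$. Hence $\int_Q\Delta_k^2\le8dL_1^2\rho_k$. Summing over $k$ completes the proof. □

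## 3 Algorithm

We first put the method of Hieu et al. (2021) in the form of a subroutine. Its input is a point $x$ at which $B$ is known, a stepsize $\lambda$, and a tolerance $\tau>0$.

> **Procedure** $\mathrm{FRB}(x,\lambda,\tau)$.
>
> Run (FRB) with rule (1), starting from $y_{-1}=y_0=x$ and $\lambda_{-1}=\lambda_0=\lambda$. Compute
> $$e_i=\lambda_{i-1}(B(y_i)-B(y_{i-1})),\qquad w_i=y_i-e_i,\qquad r_{i+1}=\frac{w_i-w_{i+1}}{\lambda_i}.$$
> At the first $i\ge1$ with $\|r_i\|+\|e_i\|\le\tau$, return $c=y_i+v+r_i-B(y_i)$ and $\lambda_i$.

By the definition of the resolvent, $v+r_i\in(A+B)(y_i)$. The returned point thus satisfies $J_A(c)=y_i$ and $\|F(c)-v\|\le\tau$.

For a parameter $\Theta\ge2$, set

$$\theta_k=\Theta\log(k+2),\qquad\rho_0=1,\qquad\rho_k=q_k\rho_{k-1},\qquad q_k=\min\Big\{\frac14,\frac{\theta_k^{21}}{\sqrt k}\Big\}. \tag{5}$$

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors. Put $\bar\xi_k=\xi_k$ if $\|\xi_k\|\le\theta_k$, and $\bar\xi_k=0$ otherwise.

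> **Algorithm 3.1** (Forward–backward secant method).
>
> **Initialization:** Choose $z_0\in\mathbb R^d$, $\bar\lambda>0$, $\mu\in(0,\frac12)$ and $\Theta\ge2$. Set $\lambda=\bar\lambda$, and compute $x_0=J_A(z_0)$ and $F(z_0)$.
>
> **Iterative step** $k=0,1,\dots$
>
> *Step 1.* If $k\le d$, or if a failure was declared at one of the iterations $k-d,\dots,k-1$, go to Step 3.
>
> *Step 2.* Consider the linear system
> $$\sum_{j=k-d}^k\alpha_j=1,\qquad\sum_{j=k-d}^k\alpha_jF(z_j)=v. \tag{6}$$
> If it has a unique solution and $c=\sum_j\alpha_jz_j$ satisfies
> $$\|c-z_k\|\le\theta_k^2\rho_k,\qquad\|F(c+\rho_{k+1}\bar\xi_{k+1})-v\|\le\theta_{k+1}^2\rho_{k+1}, \tag{7}$$
> set $c_{k+1}=c$ and go to Step 4. Otherwise declare a *failure* and go to Step 3.
>
> *Step 3.* Set $(c_{k+1},\lambda):=\mathrm{FRB}(x_k,\lambda,\theta_{k+1}^{-7}\rho_{k+1})$.
>
> *Step 4.* Set $z_{k+1}=c_{k+1}+\rho_{k+1}\bar\xi_{k+1}$. Compute $x_{k+1}=J_A(z_{k+1})$ and $F(z_{k+1})$, unless they are already known.

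An iteration in which Step 2 succeeds costs one evaluation. Whichever branch is taken,

$$\|F(z_k)-v\|\le2L_1\theta_k^2\rho_k\qquad(k\ge1). \tag{8}$$

Let $N_k$ be the number of evaluations made up to and including $F(z_k)$. We put $\hat x_n=x_k$ for $N_k\le n<N_{k+1}$. Since (8) holds by construction, the main task is to show that $N_k\sim k$.

### 3.1 Convergence of Algorithm 3.1

We call a constant *moderate* if it is at most $\max\{2,d,L,\kappa,\bar\lambda,1/\bar\lambda\}^{c}$, where $c$ depends only on $\mu$. The entry $\kappa$ is omitted when (EB) is not assumed. The following lemma adapts the energy estimates of Malitsky and Tam (2020) and Hieu et al. (2021).

**Lemma 3.1** *Let $x^*$ solve* (VI). *There are constants $C_0\ge1$ and $C_1$, with $\log C_0$ and $C_1$ moderate, such that the calls $\mathrm{FRB}(x,\lambda,\tau)$ made by Algorithm 3.1 have these properties.*

*(i) Every call terminates, and its iterates satisfy $\|y_i-x^*\|\le C_0\|x-x^*\|$.*

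*(ii) In all but finitely many calls, the last iterate satisfies $\|y_i-x^*\|\le\|x-x^*\|+\tau$.*

*(iii) If* (EB) *holds and $C_0\|x-x^*\|\le\delta$, the call takes at most $C_1\log(2+\|x-x^*\|/\tau)$ steps.*

*Proof* Below, $C$ denotes moderate constants. Over the whole run, the stepsizes are nonincreasing and at least $\min\{\bar\lambda,\mu/L\}$. Put $\mu'=(2\mu+1)/4\in(\mu,\frac12)$, and call a step a *drop* if $\lambda_{i+1}<(\mu/\mu')\lambda_i$. The total number of drops is bounded by a moderate constant.

Within a call, set

$$E_i=\|w_i-x^*\|^2+\|e_i\|^2,\qquad G_i=\|y_{i+1}-w_i\|^2+\|e_i\|^2 .$$

Then $E_0=\|x-x^*\|^2$, $\|y_i-x^*\|^2\le2E_i$ and $\|y_{i+1}-y_i\|^2\le2G_i$. Monotonicity gives $\langle w_i-w_{i+1},y_{i+1}-x^*\rangle\ge0$, which is equivalent to

$$E_{i+1}\le E_i-G_i+2\|e_{i+1}\|^2 .$$

If the step is not a drop, then $\|e_{i+1}\|\le\mu'\|y_{i+1}-y_i\|$ by (1), so

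$$E_{i+1}\le E_i-(1-4\mu'^2)G_i. \tag{9}$$

For an arbitrary step, nonexpansiveness of the resolvent gives

$$\|y_{i+1}-x^*\|\le\|w_i-x^*\|+\bar\lambda L\|y_i-x^*\|.$$

Also $\|e_{i+1}\|\le\bar\lambda L\sqrt{2G_i}$ and $\lambda_ir_{i+1}=w_i-y_{i+1}+e_{i+1}$. Consequently,

$$G_i\le CE_i,\qquad E_{i+1}\le CE_i,\qquad\|r_{i+1}\|+\|e_{i+1}\|\le C\sqrt{G_i}. \tag{10}$$

Relations (9) and (10), with the bound on the number of drops, give the estimate in (i). If a call did not terminate, they would give $G_i\to0$, and the stopping test would be met after all.

In a call without drops, the last iterate satisfies $\|y_i-x^*\|\le\sqrt{E_i}+\|e_i\|\le\sqrt{E_0}+\tau$. This proves (ii).

Under the assumptions of (iii), (EB) applies to every $y_{i+1}$. Therefore

$$\sqrt{E_{i+1}}\le\kappa\|r_{i+1}\|+2\|e_{i+1}\|\le C\sqrt{G_i}.$$

By (9), $E_{i+1}\le E_i/(1+1/C)$ at each step which is not a drop. Now (iii) follows from (10). □

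**Theorem 3.1** *Suppose that* (VI) *has a solution. For every realization of $\{\xi_k\}$, the sequence $\{x_k\}$ generated by Algorithm 3.1 converges to a solution.*

*Proof* Let $x^*$ be any solution. By (7) and Lemma 3.1(ii), for all large $k$,

$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\theta_k^2\rho_k+\theta_{k+1}\rho_{k+1}.$$

The added terms are summable because $\rho_k\le4^{-k}$. Hence $\|x_k-x^*\|$ converges, and $\{x_k\}$ has a cluster point. By (8) and the closedness of the graph of $A+B$, this point is a solution. Taking it as $x^*$ proves the assertion. □

### 3.2 Convergence rate of Algorithm 3.1

**Theorem 3.2** *Let $A$ be maximally monotone and $B$ monotone and Lipschitz continuous on $\mathbb R^d$. Fix any admissible parameters in Algorithm 3.1. For almost every $v$ in the range of $A+B$, problem* (VI) *has a unique solution $x^*$ and, with probability one, $N_k/k\to1$ and*

$$\limsup_{n\to\infty}\frac{\log\|\hat x_n-x^*\|}{n\log n}\le-\frac12 .$$

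*Proof* We use four claims. The first three hold for every $v$ satisfying (EB). The quantities $M_k,R_k,\beta_k,\sigma_k$ are taken at $z^*$, with the scales (5).

Put $h_j=z_j-z^*$ and $f_j=F(z_j)-v$. We say that $z_j$ is *well centered* if $\|c_j-z^*\|\le\theta_j^{-6}\rho_j$. Let $\nu_j=\|R_j(z^*,h_j/\rho_j)\|$ if $z_j$ is well centered and $\|\xi_j\|\le\theta_j$, and let $\nu_j=0$ otherwise. Define

$$\omega_k=\sum_{j=k-d}^k(\sigma_j+\nu_j),\qquad\Xi_k=[\xi_{k-d},\dots,\xi_{k-1}]\in\mathbb R^{d\times d}.$$

An index $k$ is *late* if $k\ge\theta_k^{60}$ and $\theta_k\ge128\max\{d,L_1,\kappa\}$. All sufficiently large indices are late. For late $k$ we have $\theta_{k-d}\ge\theta_k/2$, $q_k\le\theta_k^{-9}$ and $q_{k+1}=\theta_{k+1}^{21}/\sqrt{k+1}$.

A late index is *good* if

$$\|\xi_j\|\le\theta_j\quad(k-d\le j\le k),\qquad\|\Xi_k^{-1}\|\le\theta_k^5,\qquad\omega_k\le\theta_k^3/\sqrt k, \tag{11}$$

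and *bad* otherwise.

**Claim 1:** Suppose that $k$ is good, $\|M_k^{-1}\|\le2\kappa$, and $z_{k-d},\dots,z_k$ are well centered. If Step 2 is executed at iteration $k$, then it succeeds and $z_{k+1}$ is well centered.

*Proof of Claim 1.* Write $\theta=\theta_k$ and $g_j=f_j-M_kh_j$. For $k-d\le j\le k$,

$$\|h_j\|\le2\theta\rho_j,\qquad\|f_j\|\le\theta^2\rho_j,\qquad\|g_j\|\le\nu_j\rho_j+\|M_j-M_k\|\|h_j\|\le2\theta\omega_k\rho_j. \tag{12}$$

Let $U$ and $Y$ be the matrices with columns $h_j/\rho_j$ and $(f_j-f_k)/\rho_j$, respectively, for $k-d\le j<k$. Since the points are well centered,

$$\|U-\Xi_k\|\le64\sqrt d\,\theta^{-6}\le\theta^{-5}/2.$$

Thus $\|U^{-1}\|\le2\theta^5$ and $\|(M_kU)^{-1}\|\le\theta^6/2$.

The columns of $Y-M_kU$ are $(g_j-f_k)/\rho_j$. By (12), their norms are at most $2\theta\omega_k+\theta^2q_k\le2\theta^{-7}$. Hence $\|Y-M_kU\|\le\theta^{-6}$, and $Y$ is invertible with $\|Y^{-1}\|\le\theta^6$.

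After eliminating $\alpha_k$, system (6) reads $Y(\alpha_j\rho_j)_{k-d\le j<k}=-f_k$. It therefore has a unique solution, and

$$\sum_{j=k-d}^k|\alpha_j|\rho_j\le\rho_k+2\sum_{j=k-d}^{k-1}|\alpha_j|\rho_j\le(1+2\sqrt d\,\theta^8)\rho_k\le\theta^9\rho_k .$$

Moreover, $0=\sum_j\alpha_jf_j=M_k(c-z^*)+\sum_j\alpha_jg_j$. Using (11) and (12), we obtain

$$\|c-z^*\|\le4\kappa\theta^{10}\omega_k\rho_k\le\frac{\theta^{14}}{\sqrt k}\rho_k\le\theta_{k+1}^{-6}\rho_{k+1}.$$

It follows that $\|c-z_k\|\le\rho_{k+1}+2\theta\rho_k\le\theta^2\rho_k$. The residual in (7) is at most $2L_1\theta_{k+1}\rho_{k+1}$. Both tests are passed, and the new point is well centered.

**Claim 2:** For every late $k$,

$$\mathbb P(k\text{ is bad})\le\theta_k^{-3}\Big(2+5\sqrt k\sum_{j=k-d}^k\sigma_j\Big). \tag{13}$$

*Proof of Claim 2.* Since $\mathbb E\|\xi\|^8\le105d^4$, the first condition in (11) fails with probability at most $105(d+1)d^4(2/\theta_k)^8\le\theta_k^{-3}$.

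The norm of each row of $\Xi_k^{-1}$ is the reciprocal of the distance from one column of $\Xi_k$ to the span of the others. That distance is distributed as the modulus of a standard normal variable. So the second condition fails with probability at most $d^{3/2}\theta_k^{-5}\le\theta_k^{-3}$.

Finally, $c_j$ is one of at most two points: the secant candidate, or the output that Procedure FRB would return. Both are determined by $\xi_1,\dots,\xi_{j-1}$. Condition on these vectors and apply (4) to each candidate lying within distance $\rho_j$ of $z^*$. Adding the two bounds gives $\mathbb E\nu_j\le4\beta_j$. Thus $\mathbb E\omega_k\le5\sum_{j=k-d}^k\sigma_j$, and Markov's inequality yields (13).

**Claim 3:** Suppose that every $k\ge k_0$ is late and satisfies $C_0\|x_k-x^*\|\le\delta$. Suppose also that $\|M_k^{-1}\|\le2\kappa$ for every good $k\ge k_0$. If $V_K$ is the number of bad indices in $[k_0,K)$, then

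$$N_K\le N_{k_0}+K+C_2\theta_K(k_0+2+V_K)\qquad(K\ge k_0), \tag{14}$$

where $C_2$ is moderate.

*Proof of Claim 3.* Let Step 3 be executed at an iteration $k\ge k_0$. By Lemma 3.1(i) and (EB), $\|c_{k+1}-z^*\|\le\kappa\theta_{k+1}^{-7}\rho_{k+1}$, so $z_{k+1}$ is well centered. By (8), (EB) and $q_{k+1}\ge1/(4\sqrt{k+1})$,

$$\frac{\|x_k-x^*\|}{\theta_{k+1}^{-7}\rho_{k+1}}\le8\kappa L_1\theta_{k+1}^9\sqrt{k+1}.$$

Lemma 3.1(iii) shows that this iteration costs at most a moderate multiple of $\theta_k$ evaluations.

After a failure at $k'\ge k_0$, Step 3 produces $d+1$ consecutive well centered points. By Claim 1 and induction, the subsequent secant steps succeed until a bad index is met. So if $k''$ is the next failure, the interval $(k',k'']$ contains a bad index.

There are consequently at most $k_0+1+V_K$ failures before iteration $K$, and at most $(d+1)(k_0+2+V_K)$ executions of Step 3. This proves (14).

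**Claim 4:** The assertion of the theorem holds.

*Proof of Claim 4.* By Lemma 2.2, the set $Z=\{b=\infty\}$ is null. Take $v$ as in Lemma 2.1(i). Then $\sum_k\sigma_k^2<\infty$ and $M_k\to F'(z^*)$. By Theorem 3.1, the assumptions of Claim 3 hold for some finite, possibly random, $k_0$.

From (13) and the Cauchy–Schwarz inequality,

$$\sum_{k\text{ late}}\frac{\log(k+2)}{k}\,\mathbb P(k\text{ is bad})<\infty .$$

Hence $\sum_{k\text{ bad}}\log(k+2)/k<\infty$ almost surely. Kronecker's lemma gives $V_K=o(K/\log K)$. Since $N_K\ge K$, relation (14) gives $N_K/K\to1$.

For large $k$, (8) and (EB) yield $\|x_k-x^*\|\le2\kappa L_1\theta_k^2\rho_k$. Since $\log\rho_k=-(\frac12+o(1))k\log k$ by (5), the proof is complete. □

The exceptional set and the onset of the rate in Theorem 3.2 depend on the operators. For a uniform statement we use a *planted solution*: a point $z^*$ is drawn at random, independently of the algorithm, and the algorithm receives $v=F(z^*)$. When $A=0$, this means drawing $x^*$ and setting $v=B(x^*)$. For $0<\varepsilon<e^{-e}$, write

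$$\Lambda(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

**Theorem 3.3** *Suppose in addition that $A+B$ is $\gamma$-strongly monotone. Let $z^*$ have a density bounded by $\Gamma$ and supported in a unit cube containing $z_0$. There are a constant $c_\mu$, depending only on $\mu$, and an absolute constant $c$ such that, if*

$$\Theta\ge\max\{2,d,L,1/\gamma,\bar\lambda,1/\bar\lambda,\Gamma\}^{c_\mu},$$

*then for all $k\ge1$,*

$$\|x_k-x^*\|\le\Big(\frac{\theta_k^{51}}{k}\Big)^{k/2},\qquad\mathbb EN_k\le k+\frac{k}{\log(k+2)}+\Theta^{c}. \tag{15}$$

*In particular, for every $\eta>0$, accuracy $\varepsilon$ is reached with at most $(2+\eta)\Lambda(\varepsilon)+\Theta^{c(\eta)}$ evaluations on average.*

*Proof* Lemma 2.1(ii) applies. For large enough $c_\mu$, every $\theta_k$ is at least $128\max\{d,L_1,\kappa\}$. Then (8) gives $\|x_k-x^*\|\le\theta_k^4\rho_k$. Since

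$$\rho_k\le\frac{\theta_k^{21k}}{\sqrt{k!}}\le\Big(\frac{e\theta_k^{42}}{k}\Big)^{k/2},$$

the first inequality in (15) follows.

Condition (EB) now holds for every right-hand side, so $\|F(z)-F(z')\|\ge\|z-z'\|/\kappa$ for all $z,z'$. For a unit vector $u$, this implies

$$1/\kappa\le\|M_ku\|+\|R_k(z^*,\xi+u)\|+\|R_k(z^*,\xi)\|.$$

Taking expectations and using (4), we get $\|M_ku\|\ge1/\kappa-3\beta_k$. At a good index, $\beta_k\le\omega_k\le\theta_k^{-27}$, and thus $\|M_k^{-1}\|\le2\kappa$.

Claim 3 therefore applies with a deterministic $k_0\le\Theta^{c'}$. Here and below $c'$ denotes absolute constants. Because $\delta=\infty$ and $\|x_0-x^*\|\le\sqrt d$, the cost bound in its proof holds at every iteration. Hence $N_{k_0}\le\Theta^{c'}$.

Summing (13) and using the Cauchy–Schwarz inequality gives

$$\mathbb EV_K\le c'K\theta_K^{-3}\big(1+d\,\mathbb E\sqrt{b(z^*)}\big).$$

By Lemma 2.2, $\mathbb E\,b(z^*)\le C\Gamma dL_1^2$. For large enough $c_\mu$, (14) now yields

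$$\mathbb EN_K\le K+K/\theta_K+\Theta^{c'}\log(K+2).$$

The second term is at most $K/(2\log(K+2))$. The same holds for the third term unless $K$ is bounded by an absolute power of $\Theta$. This proves (15).

Finally, for any $\eta'\in(0,1)$ we have $\theta_k^{51}\le k^{\eta'}$ and $1/\log(k+2)\le\eta'$ once $k\ge\Theta^{c(\eta')}$. For such $k$, the error is at most $\varepsilon$ when $(1-\eta')k\log k\ge2\log(1/\varepsilon)$. Taking $\eta'$ small gives the last assertion. □

**Remark 3.1** Under strong monotonicity, if $v$ has a density bounded by $\Gamma'$, then $z^*=F^{-1}(v)$ has a density bounded by $L_1^d\Gamma'$. After a rescaling, Theorem 3.3 thus also covers random right-hand sides with bounded density and bounded support. The leading term is unchanged, but the additive term may then be exponential in $d$.

**Remark 3.2** The powers of $\theta_k$ have not been optimized, and the onset guaranteed by the proofs is far too late for practical use. For an individually prescribed $v$, Theorem 3.2 gives no rate.

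## 4 Optimality of the rate

In the constructions of this section $A=0$. A *method* receives $v$, chooses query points adaptively, and forms an approximation $\hat x_n$ after $n$ queries. Its rules are measurable and may be randomized. A query at $x$ returns $B(x)$. It may also return any measurable information determined by $B$ on arbitrarily small neighborhoods of $x$, such as a generalized Jacobian.

We construct a random increasing function by successive subdivision. Related random functions were used for average-case zero finding by Graf et al. (1989).

Fix numbers $0\le s_-<s_0<s_+\le\infty$, amplitudes $a_k\in(0,\frac12]$, and even integers $m_k\ge2$. Put

$$\phi(s)=\min\{s-s_-,s_+-s\},\qquad\ell_0=1,\qquad\ell_{k+1}=\ell_k/m_k.$$

The *cells of level $k$* are the intervals $[i\ell_k,(i+1)\ell_k]$, $i\in\mathbb Z$. To each cell $I$ attach an independent variable $u_I$, uniform on $[-1,1]$. Start from $g_0(t)=s_0t$. If $g_k$ has slope $s$ on a cell $I$ of level $k$, set

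$$g_{k+1}(t)=g_k(t)+a_k\phi(s)\,u_I\operatorname{dist}(t,\partial I)\qquad(t\in I).$$

Then $g_{k+1}$ is affine on each cell of level $k+1$. The slopes remain in $(s_-,s_+)$ and change by a factor in $[\frac12,\frac32]$ at each level. Hence $g_k$ converges uniformly to an increasing homeomorphism $g$ of $\mathbb R$, which agrees with $g_k$ at the endpoints of the cells of level $k$. For $\gamma>0$, define

$$B(x)=\big(g^{-1}(x_1),\gamma x_2,\dots,\gamma x_d\big). \tag{16}$$

This is the gradient of a convex function, and the solution of (VI) has first coordinate $g(v_1)$.

Fix $v$ with $v_1$ irrational. Let $I_k$ be the cell of level $k$ containing $v_1$, and let $s_k$ be the slope of $g_k$ on it. Put

$$X_k=g(I_k),\qquad\tau_k=\frac{\operatorname{dist}(v_1,\partial I_k)}{\ell_k},\qquad p_k=\frac{2s_k}{a_km_k\phi(s_k)\tau_k}.$$

If $v_1$ is uniform on a cell of level $0$, the positions of $I_{k+1}$ within $I_k$ are independent and uniform. The Borel–Cantelli lemma and the strong law of large numbers therefore show that, for almost every $v$,

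$$\tau_k\ge k^{-2}\ \text{ for all large }k,\qquad\limsup_{K\to\infty}\frac{\#\{k<K:\tau_k<\tau\}}{K}\le2\tau+\limsup_{k\to\infty}\frac2{m_k}\quad(\tau>0). \tag{17}$$

**Lemma 4.1** *Fix such a $v$, a method, integers $K>n$, and numbers $j>0$ and $p\in(0,1)$. Let $W_K=\#\{k<K:p_k>p\}$. Then*

$$\mathbb P\big((\hat x_n)_1\in X_K\ \text{ and }\ W_K\le K-n-j\big)\le2^Kp^{\,j}.$$

*Proof* Regard $\hat x_n$ as query number $n+1$. Let $T_k\in\{1,\dots,n+1,\infty\}$ be the index of the first query whose first coordinate lies in $X_k$. The sequence $T_k$ is nondecreasing. Call $k$ a *tie* if $T_{k+1}=T_k<\infty$.

Let $\mathcal G_k$ be generated by the method's random seed and by all $u_I$ with $I\not\subset I_k$. These $\sigma$-fields increase with $k$. The field $\mathcal G_k$ determines $g_k$, the interval $X_k$, and $B$ on the open set $\{x:x_1\notin X_k\}$. It therefore determines $p_k$, $T_k$ and, when $T_k$ is finite, the query $y$ made at time $T_k$.

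A tie at $k$ requires $y_1\in X_{k+1}$, and hence $|y_1-g_{k+1}(v_1)|\le2s_k\ell_{k+1}$. Given $\mathcal G_k$, the number $g_{k+1}(v_1)$ is uniform on an interval of length $2a_k\phi(s_k)\tau_k\ell_k$. So the conditional probability of a tie is at most $p_k$.

The event of a tie at $k$ belongs to $\mathcal G_{k+1}$. By successive conditioning, any prescribed $\lceil j\rceil$ indices are all ties with $p_k\le p$ with probability at most $p^j$.

If $(\hat x_n)_1\in X_K$, then $1\le T_0\le\dots\le T_K\le n+1$, so there are at least $K-n$ ties below $K$. If also $W_K\le K-n-j$, at least $j$ of them have $p_k\le p$. A union bound over subsets of $\{0,\dots,K-1\}$ finishes the proof. □

For $0<\gamma<L$, consider all pairs $(A,B)$ as in (VI) for which $A+B$ is $\gamma$-strongly monotone. Let the planted point $z^*$ be uniform on $[0,1]^d$. Among methods that return a point within $\varepsilon$ of $x^*$ almost surely for every such pair, let $\operatorname{comp}(\varepsilon)$ be the infimum of the worst-case mean number of evaluations.

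**Theorem 4.1** *Fix $d\ge1$ and $0<\gamma<L$.*

*(i) For every method there is a $\gamma$-strongly monotone, $L$-Lipschitz gradient operator $B$ such that, with $A=0$, for almost every $v$ and with probability one,*

$$\liminf_{n\to\infty}\frac{\log\|\hat x_n-x^*\|}{n\log n}\ge-\frac12 .$$

*(ii) As $\varepsilon\to0$, $\operatorname{comp}(\varepsilon)=(2+o(1))\Lambda(\varepsilon)$.*

*Proof* (i) Take $s_-=1/L$, $s_+=1/\gamma$, any $s_0$ between them, and

$$a_k=\frac1{2\sqrt{k+1}\,\log(k+3)},\qquad m_k=2\big\lceil\sqrt{k+1}\,\log^2(k+3)\big\rceil .$$

The operator (16) is $\gamma$-strongly monotone and $L$-Lipschitz. Moreover,

$$\sum_ka_k^2<\infty,\qquad a_km_k\to\infty,\qquad\log\ell_K=-\big(\tfrac12+o(1)\big)K\log K .$$

Fix $v$ satisfying (17). We can write $s_{k+1}-s_-=(s_k-s_-)(1+\zeta_k)$, where $\zeta_k$ is a martingale difference with $|\zeta_k|\le a_k$. The series $\sum_k\zeta_k$ converges almost surely, and $\log(1+\zeta_k)\ge\zeta_k-a_k^2$. So $\inf_k(s_k-s_-)>0$ almost surely. The same argument applies to $s_+-s_k$, and hence $\inf_k\phi(s_k)>0$.

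It follows that $p_k\tau_k\to0$ almost surely. By (17), $W_K=o(K)$ almost surely for every fixed $p>0$.

Let $0<\eta<\frac12$. Choose $K=\lceil(1+2\eta)n\rceil\le2n$, $j=\eta n$, and $p$ with $p^\eta\le1/8$. Lemma 4.1 gives

$$\mathbb P\big((\hat x_n)_1\in X_K,\ W_K\le\eta n\big)\le2^{-n}. \tag{18}$$

On the other hand, $(\hat x_n)_1\notin X_K$ implies

$$\|\hat x_n-x^*\|\ge\tau_K\ell_K/L>n^{-(1/2+2\eta)n} \tag{19}$$

for all $n$ beyond a threshold that does not depend on the method. By the Borel–Cantelli lemma, (19) holds almost surely for all large $n$.

Let $\eta\to0$ along a sequence. By Fubini's theorem, almost every realization of $B$ has the required property.

(ii) The upper bound follows from Theorem 3.3. For the lower bound, (18) and (19) show that, for almost every fixed $v$,

$$\mathbb P\big(\|\hat x_n-x^*\|\le n^{-(1/2+2\eta)n}\big)\to0, \tag{20}$$

with a bound independent of the method.

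In the planted model, the density of $v$ given $B$ is at most $\gamma^{-d}$ and is supported in $[0,L]^d$. By dominated convergence, (20) also holds in that model, uniformly over methods.

Take the largest $n$ with $n^{-(1/2+2\eta)n}\ge\varepsilon$. Then $n\sim\Lambda(\varepsilon)/(\frac12+2\eta)$. A method of accuracy $\varepsilon$ stops within $n$ queries with probability $o(1)$, so its mean cost is at least $(1-o(1))n$ for some $B$. Letting $\eta\to0$ proves (ii). □

**Theorem 4.2** *Let $d\ge1$ and $\alpha\in(0,1)$. There is $q>0$ such that, for every method, some monotone, bijective and locally $\alpha$-Hölder continuous operator $B$ has the following property. With $A=0$, for almost every $v$ and with probability one, $\|\hat x_n-x^*\|\ge q^n$ for all large $n$.*

*Proof* Take $s_-=0$, $s_+=\infty$, $s_0=\gamma=1$, $a_k=\frac12$ and $m_k=m$. Here $m\ge2^{14}$ is even and so large that $\alpha'=\log m/\log(2m)\ge\alpha$.

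The image of a cell of level $k$ has length at least $(2m)^{-k}$. Hence

$$|t-t'|\ge2m^{-k}\quad\Longrightarrow\quad|g(t)-g(t')|\ge(2m)^{-k}. \tag{21}$$

This shows that $g^{-1}$, and therefore $B$, is locally $\alpha'$-Hölder continuous.

Now $p_k=4/(m\tau_k)$. With $p=32/m$, relation (17) for $\tau=1/8$ gives $W_K\le K/3$ for large $K$. Apply Lemma 4.1 with $K=2n$ and $j=n/3$. For large $n$,

$$\mathbb P\big((\hat x_n)_1\in X_{2n}\big)\le4^np^{n/3}\le2^{-n}.$$

So almost surely $(\hat x_n)_1\notin X_{2n}$ for all large $n$. By (17), $\tau_{2n}\ell_{2n}\ge2m^{-4n}$ for large $n$, and (21) gives $\|\hat x_n-x^*\|\ge(2m)^{-4n}$. Fubini's theorem completes the proof, with $q=(2m)^{-4}$. □

## 5 Conclusions

In finite dimensions, maximal monotonicity of $A$ and monotonicity and Lipschitz continuity of $B$ already permit superlinear convergence for almost every solvable right-hand side. The best rate that can be guaranteed in this sense is $n^{-(1/2+o(1))n}$. It is attained by a randomized method that uses the same information as self-adaptive forward-reflected-backward splitting. Derivatives do not improve the exponent, and under local Hölder continuity alone no superlinear guarantee is possible.

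We leave open whether a classical deterministic update, such as Broyden's, attains the exponent $1/2$. It also remains to determine how far the additive term in Theorem 3.3 can be reduced.
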